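# Perfect simulation for image restoration on the lattice in nearly linear time for all parameters

Claude

*Autonomous unpublished manuscript*

*Huber's perfect sampler for the autonormal image restoration posterior takes $O(N\ln N)$ expected time when the parameters are fixed, but its running time bound grows polynomially with the strength $\gamma$ of the prior. Here that dependence is removed. For data in $[0,1]^N$ on a square lattice, or a cubic lattice of any fixed higher dimension, an exact sample is generated in $N\ln^{O(1)}N$ expected real arithmetic operations, uniformly in $\gamma$, the noise level $\sigma$, and the data. On an arbitrary graph with $m$ nodes and edges the bound is $O(m^{1+\epsilon}\ln(2+1/\sigma))$ for every fixed $\epsilon>0$, uniformly in $\gamma$ and the data. The main tool is a way to make a nonmonotonic auxiliary variable chain perfect while following a single trajectory. The coupling that proves exactness is computed only on a rare event.*

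**Keywords** Perfect simulation, autonormal model, truncated normal distribution, preconditioning

**AMS Subject Classification** 68U20; 65C05.

## 1 Introduction

A perfect simulation algorithm returns, after a random amount of time, a variate whose distribution is exactly a given target $\pi$. The usual construction is Coupling From the Past (CFTP) [22], which waits for copies of a Markov chain started from all states to coalesce. When the chain slows down, so does the algorithm.

The target in this paper is the autonormal posterior for a greyscale image with $N$ pixels. It is a multivariate normal distribution restricted to $[0,1]^N$, with a noise level $\sigma$ and a smoothing parameter $\gamma$. On a graph of maximum degree $\Delta$, A. Gibbs [10] showed that the single site Gibbs sampler contracts on the time scale $N(1+\Delta\sigma^2\gamma^2)$. Huber [13, Theorem 4.1] combined this contraction with monotonicity and a small Metropolis move. The result is a perfect sampler whose run length is that time scale times a logarithm, which is $O(N\ln N)$ for fixed parameters. Remark 4.1 of [13] states a bound of $O(N^2\ln N)$ for arbitrary parameters, obtained by reducing to $\sigma^2\le N$. That reduction, however, leaves the factor $\Delta\gamma^2$ in the run length.

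Other methods also depend on the conditioning of the problem. This is true of the CFTP algorithm for truncated normals in [8] and of the mixing bounds in [1, 14]. The recent approximate sampler of Liu and Chewi [17] uses about $\sqrt N$ gradient evaluations times the condition number. Multigrid Monte Carlo is proved in [15] to converge at a grid independent rate, but that result is for Gaussian fields without truncation. The general conversion of rapid mixing into perfect sampling in [11] is for finite state spaces.

The following results are proved for all $\sigma,\gamma>0$ and all data in $[0,1]^N$. Time is counted in operations on real numbers.

1. On the lattice $\{1,\dots,q\}^D$ with $D\ge2$ fixed and $N=q^D$, a perfect sample can be drawn in expected time $O(N\ln^CN)$. The constants depend only on $D$.

2. On any graph with $m$ nodes and edges in total, a perfect sample can be drawn in expected time $O(m^{1+\epsilon}\ln(2+1/\sigma))$. The constant depends only on $\epsilon>0$.

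Both are contained in Theorem 6.1. The exponent $C$ is large, so for fixed parameters Huber's bound remains the smaller one. The gain is the uniformity.

The algorithm uses a Gaussian auxiliary variable to replace the graph by a forest attached to a much smaller graph. The forest is integrated out, and the smaller problem is solved recursively. This chain has no useful monotonicity, and the recursive calls supply no coupling. Nevertheless a stationary trajectory can be constructed afterwards that ends within a known, very small distance of the simulated one. Usually both end in the same cell of a random grid, and then resampling that cell gives an exact draw without the stationary trajectory ever being computed.

Several ingredients are borrowed. The auxiliary variable is the Hubbard–Stratonovich transformation, as used in [20] and in the proximal sampler of [16]. The recursion follows Spielman and Teng [23] and, most closely, Chen, Peng and Wang [4]. They used the $j$-trees of Mądry [18] and elimination of leaves to *minimize* a Laplacian quadratic form under constraints. The preconditioners use ideas of Bartal [2] and Gremban [12]. Recovering the randomness of a chain by time reversal comes from Fill's algorithm [9], and contraction of Hamiltonian Monte Carlo comes from [19]. Random grids are used to force coalescence in [13, 21, 24]. The new parts are the exactness argument of Section 3 and the control of the integrated potentials in Sections 5 and 6.

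Section 2 describes the model and reduces it to a smooth one. Section 3 gives the single trajectory method, and Section 4 gives the recursion. Section 5 shows how to evaluate the functions created by the recursion, and Section 6 bounds the running time.

## 2 Image restoration

Let $L$ be the Laplacian of a simple graph with $N$ nodes and edge set $E$, and let $m=N+|E|$. Given data $d\in[0,1]^N$, the posterior studied in [10, 13] has density

$$\pi(x)\propto\exp\left(-\frac{|x-d|^2}{2\sigma^2}-\frac{\gamma^2}{2}x^TLx\right)\mathbf 1(x\in[0,1]^N).\tag{1}$$

Components are independent, so take the graph to be connected. The arguments use $N$ only as an upper bound on the number of nodes, so $N$ may be assumed large. Write $A\preceq B$ if $B-A$ is positive semidefinite, and let $\|x\|_A^2=x^TAx$.

Arithmetic, comparison, rounding, elementary functions and uniform draws have unit cost. Put $p=\lceil\ln^3N\rceil$, and call a quantity *negligible* if it is at most $N^{O(1)}e^{-\Omega(p)}$.

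Acceptance probabilities are evaluated lazily, as in [6]. To compare a fresh uniform variable with a number $a$, refine an approximation of $a$ until the answer is certain. Accuracy $\eta$ fails to decide with probability $O(\eta)$. Suppose a first approximation has error $e^{-\Omega(p)}$, and accuracy $\eta$ costs $N^{O(1)}\eta^{-1/2}$. Then the decision is exact and the expected extra cost is negligible.

Let $U$ be convex on $\mathbb R^n$ with minimum $U^*$, and let $\mu\propto e^{-U}$. Then for every distribution $\nu$,

$$\mathbb E_\mu e^{(U-U^*)/2}\le2^n,\qquad \mathbb E_\nu[U-U^*]\le2\,\mathrm{KL}(\nu\,|\,\mu)+2n.\tag{2}$$

The first inequality follows by dilating about the minimizer by a factor of 2. The second follows from the first and the entropy inequality $\mathbb E_\nu F\le \mathrm{KL}(\nu|\mu)+\ln\mathbb E_\mu e^F$.

Linear systems are solved by the algorithm of [23]. For a symmetric diagonally dominant $A$ with $m$ nonzero entries, it finds $A^+b$ with relative error $\eta$ in $\|\cdot\|_A$ in expected time $m\ln^{O(1)}(m)\ln(1/\eta)$. The matrices used here have condition number $N^{O(1)}$ on $\mathbf 1^\perp$. So an answer can be certified from its residual, and recomputed if necessary.

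**Lemma 2.1** *Let $Q$ and $H$ be Laplacians of connected weighted graphs on the same nodes, with at most $m'$ nodes and edges, and let $2Q\preceq H$. Suppose that the weights and $\alpha$ lie between $N^{-O(1)}$ and $N^{O(1)}$. Then $\mathcal N(0,H-Q+\alpha I)$ can be sampled exactly in expected time $m'p^{O(1)}$.*

*Proof.* Let $C$ be the weighted incidence matrix, so $CC^T=H$, and let $\xi$ be standard normal. The vector $\zeta=(I-QH^+)^{1/2}C\xi$ has covariance $H-Q$. The binomial series for the square root converges geometrically, so $\zeta$ can be approximated with a logarithmic number of linear solves. Now draw each coordinate from $\mathcal N(\zeta_v,\alpha)$ by lazy rejection from $\mathcal N(\tilde\zeta_v,2\alpha)$, where $\tilde\zeta$ approximates $\zeta$ to within $e^{-p}$. □

Rescale (1) by $y=\gamma x$ and put $\alpha=(\sigma\gamma)^{-2}$. The target becomes $e^{-\mathcal E}$ restricted to $[0,\gamma]^N$, where

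$$\mathcal E(y)=\tfrac12\|y-\bar y\|^2_{L+\alpha I},\qquad \bar y=\alpha\gamma(L+\alpha I)^{-1}d.$$

The matrix $\alpha(L+\alpha I)^{-1}$ is stochastic, so $\bar y$ lies in the box. Replace the walls of the box by

$$\psi(u)=\ln\left(1+\frac{e^{-N^{12}u}}{2N}\right)+\ln\left(1+\frac{e^{N^{12}(u-\gamma)}}{2N}\right).$$

This gives the *smooth model* on $\mathbb R^N$:

$$\mu(y)\propto\exp\Big(-\tfrac12y^TLy-\sum_vf_v(y_v)\Big),\qquad f_v(u)=\tfrac12\alpha u^2-\alpha\gamma d_vu+\psi(u).\tag{3}$$

**Lemma 2.2** *Suppose that whenever $N^{-10}\le\alpha\le N^3$, the distribution (3) can be sampled exactly in expected time $t$, given a random starting point whose law has relative entropy $O(N\ln N)$ with respect to $\mu$. Then for all $\sigma,\gamma>0$, the distribution (1) can be sampled exactly in expected time*

$$O\big(t+mp^{O(1)}\ln(2+1/\sigma)\big).$$

*On the lattice the factor $\ln(2+1/\sigma)$ can be omitted.*

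*Proof.* Let $a$ be the average of the entries of $\gamma d$. Then $\bar y-a\mathbf 1$ is orthogonal to $\mathbf 1$, and $\mathcal E(a\mathbf 1)\le N/\sigma^2$. So $\bar y$ can be found to accuracy $\eta$ in $\|\cdot\|_{L+\alpha I}$ in time $mp^{O(1)}\ln(2+1/(\sigma\eta))$. This suffices for all the lazy decisions below. On the lattice, the discrete cosine transform gives $\bar y$ exactly in time $O(N\ln N)$.

*Case 1: $\alpha\ge N^3$.* Propose independent $\mathcal N(\bar y_v,1/\alpha)$ variables restricted to $[0,\gamma]$, and accept with probability $\exp(-\|y-\bar y\|_L^2/2)$. Since $\bar y_v\in[0,\gamma]$, each $\mathbb E(y_v-\bar y_v)^2$ is at most $1/\alpha$. Since $L\preceq NI$, the acceptance probability is at least $1/2$.

*Case 2: $\alpha\le N^3$ and $\gamma\le N^{-3}$.* Here $\mathcal E\le1$ on the box, so rejection from the uniform distribution works.

*Case 3: $\alpha\le N^{-10}$ and $\gamma\ge N^4$.* Write $y=\bar y+u+c\mathbf 1$ with $u\perp\mathbf 1$. Propose $u\sim\mathcal N(0,L^+)$, and independently $c\sim\mathcal N(0,1/(N\alpha))$ restricted to $[-a,\gamma-a]$. If $y$ is in the box, accept with probability $e^{-\alpha|u|^2/2}$. The vector $\bar y+u$ is drawn exactly as in Lemma 2.1: add $\mathcal N(0,I/(2N))$ noise to $\bar y+(I-L/(2N))^{1/2}L^+C\xi$, where $CC^T=L$, and reset the average to $a$.

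The least positive eigenvalue of $L$ is at least $N^{-2}$. Hence $|\bar y-a\mathbf 1|\le\gamma/10$, and $|u|\le N^2$ with probability at least $1-1/N$. By symmetry suppose $a\le\gamma/2$. For such $u$, every $c\in[N^2,\gamma/3]$ puts $y$ in the box. This interval has probability at least $1/6-o(1)$.

*Case 4: all remaining parameters.* If $\alpha<N^{-10}$, then $\gamma<N^4$. In that event add $N^{-10}|y|^2/2$ to the energy, in the manner of [13, Remark 4.1]. The result is a model of the same form, and the densities differ by a bounded factor that rejection removes. So assume $N^{-10}\le\alpha\le N^3$ and $\gamma\ge N^{-3}$.

On the box $0\le\sum_v\psi(y_v)\le1$. Draw $y\sim\mu$ and, if it lies in the box, accept with probability $\exp(\sum_v\psi(y_v)-1)$. This is exact. It remains to show that the box has $\mu$-probability at least $1/2$.

The energy $\mathcal E+\sum_v\psi$ has minimum at most 1. By (2) and Markov's inequality, $|y-\bar y|\le N^6$ with probability at least $3/4$. Condition on the coordinates other than $v$, and suppose they are within $N^6$ of those of $\bar y$. Then $y_v$ has density proportional to $e^{-\mathcal E_v-\psi}$, where the quadratic $\mathcal E_v$ has curvature at most $2N^3$ and $\mathcal E_v'(0)\le2N^9$. Relative to $e^{-\mathcal E_v(0)}$, the interval $[0,N^{-9}]$ has mass $\Omega(N^{-9})$, and the negative half line has mass at most $2N/(N^{12}-2N^9)$. So $y_v<0$ has conditional probability $O(N^{-2})$. The same holds for $y_v>\gamma$, and a union bound proves the claim.

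For the starting point, add $\mathcal N(0,N^{-30}I)$ noise to a point within $N^{-15}$ of $\bar y$. Its expected energy is $O(N)$. Its negative entropy and the logarithm of $\int e^{-\mathcal E}$ are both at most $O(N\ln N)$. The relative entropy bound follows. □

## 3 Perfect simulation using a single trajectory

Consider $\mu\propto e^{-U}$ on $\mathbb R^n$ with $n\le N$, where

$$U(x)=\tfrac12x^TQx+\sum_vf_v(x_v)$$

and $Q$ is a weighted Laplacian. Let $H$ be another weighted Laplacian with

$$2Q\preceq H\preceq\kappa Q,\qquad\kappa\le N^{O(1)}.\tag{4}$$

Let $M\ge N$ be a fixed power of $N$. It is taken large enough that $\alpha$ and all edge weights lie in $[1/M,M]$ and all Hessians below are at most $MI$. The functions $f_v$ are assumed to satisfy three conditions.

* **(H1)** $\alpha\le f_v''\le M$, and the derivative of each fixed higher order is bounded by $M^{O(1)}$.
* **(H2)** $f_v$ is a known quadratic plus a function whose derivative is bounded by $M$.
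* **(H3)** $f_v$ and $f_v'$ can be computed at any point to accuracy $\eta\le 1$ in time $N^{O(1)}\eta^{-1/10}$.

Put $B=H-Q+\alpha I$. If $x\sim\mu$ and $z\sim\mathcal N(Bx,B)$, then the law of $x$ given $z$ is $\mu_z\propto e^{-U_z}$, where

$$U_z(x)=\tfrac12x^THx+\sum_v\big(f_v(x_v)+\tfrac12\alpha x_v^2-z_vx_v\big).\tag{5}$$

Alternating the two conditional draws gives a chain with stationary distribution $\mu$. The next lemma builds a contracting coupling around a draw from $\mu_z$, whatever method produced that draw.

**Lemma 3.1** *Let $\mathcal U$ be a family of smooth functions with Hessians between $A\succ0$ and $\beta A$. Suppose that*

$$\mathrm{dist}(U,U'):=\sup_x\|\nabla U(x)-\nabla U'(x)\|_{A^{-1}}$$

*is finite on $\mathcal U$. Let $0<\delta\le1/3$, $U_0\in\mathcal U$, and let $X$ have density proportional to $e^{-U_0}$. Using additional randomness, one can define points $\Psi(U)$ for $U\in\mathcal U$ so that $\Psi(U_0)=X$, each $\Psi(U)$ has density proportional to $e^{-U}$, and always*

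$$\|\Psi(U)-\Psi(U')\|_A\le(1+3\delta)\,\mathrm{dist}(U,U').\tag{6}$$

*Proof.* Change coordinates so that $A=I$, and put $\tau=\sqrt\delta/\beta$. A *step* for $U$ from $x$ with velocity $\xi$ follows $\ddot x=-\nabla U(x)$ for time $\tau$. The flow preserves the product of $e^{-U}$ and the standard normal law of the velocity, and it is reversed by changing the sign of the velocity.

Take steps for $U$ and $U'$ with the same velocity, and let $b=\mathrm{dist}(U,U')$. The difference $e(t)$ of the two paths satisfies $\dot e(0)=0$ and $\ddot e=-\Sigma(t)e+r(t)$, where $I\preceq\Sigma(t)\preceq\beta I$ and $|r(t)|\le b$. Integrating twice gives $\sup_t|e(t)-e(0)|\le\tau^2(\beta|e(0)|+b)$. Also, the matrix $I-\int_0^\tau(\tau-t)\Sigma(t)\,dt$ has norm at most $1-\tau^2/2$. Therefore

$$|e(\tau)|\le\rho|e(0)|+\tfrac12(1+\delta)\tau^2b,\qquad\rho=1-\tfrac12(1-\delta)\tau^2.\tag{7}$$

From $X_0=X$, take steps for $U_0$ with fresh normal velocities, and call the positions $X_{-1},X_{-2},\dots$. Let $\xi_{-i}$ be minus the velocity on arrival at $X_{-i}$. By reversibility and induction, $X_{-k},\xi_{-k},\dots,\xi_{-1}$ are independent, $X_{-k}$ has the law of $X$, and the $\xi_{-i}$ are standard normal. The steps for $U_0$ with these velocities lead from $X_{-k}$ back to $X$.

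Let $\Psi_k(U)$ be the result of taking those $k$ steps for $U$ instead. By (7),

$$|\Psi_{k+1}(U)-\Psi_k(U)|\le\rho^k\tau^2\,\mathrm{dist}(U,U_0),$$

so $\Psi_k(U)$ has a limit $\Psi(U)$. Comparison with a stationary chain, using (7) with $b=0$, shows that the limit has the required law. Iterating (7) gives (6), since $(1+\delta)/(1-\delta)\le1+3\delta$. □

The lemma is used for two families.

* The first is $\{U_z:z\in\mathbb R^n\}$, with $A=H+2\alpha I$ and $\delta=1/(6\kappa)$.
* The second consists of $U$ and the quadratic $U^G$ obtained by keeping only the known quadratic in each $f_v$. Here $A=\alpha I$ and $\delta=1/3$.

**Lemma 3.2** *For these families and $\eta\le1$, $\Psi(U)$ can be computed with error certainly at most $\eta$ in time $Z_\eta\eta^{-1/2}$. Here $Z_\eta$ does not depend on the member $U$, and $\mathbb EZ_\eta^2\le N^{O(1)}$.*

*Proof.* By (H2) there is a known vector $c$ with $\mathrm{dist}(U(\cdot+c),U_0)\le N^{O(1)}$. Starting the $k$ steps at $X_{-k}+c$ does not change their limit. With this start, $k=N^{O(1)}\ln(2/\eta)$ steps give error $\eta/2$, and the gradients met differ from those on the path for $U_0$ by at most $N^{O(1)}$.

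The velocities and gradients on that path have moments of each fixed order bounded by $N^{O(1)}$, by (2) and $|\nabla U_0|^2\le2M(U_0-U_0^*)$. Steps contract positions and are Lipschitz in the velocities, so numerical errors grow by at most a factor $(kN)^{O(1)}$. By (H1), the fourth order Runge–Kutta method needs $\eta^{-1/4}$ gradient evaluations, times a polynomial in $N$, $k$ and the sizes of those velocities and gradients. Now apply (H3), and note that $1/4+1/10<1/2$. □

In the algorithm below, $c_0$ is a sufficiently large constant, and the gradient in line 5) is needed only to within 1. The *hidden state* $y^T$ is defined after the algorithm.

> **PERFECT** *Input:* $(f_v)$, $x^0$ *Output:* $Y$
>
> 1\) **For** $t=1,\dots,T:=\lceil2\kappa p\rceil$ do
> 2\) &emsp;**Generate** $z^t\leftarrow\mathcal N(Bx^{t-1},B)$
> 3\) &emsp;**Generate** $x^t\leftarrow\mu_{z^t}$
> 4\) **End** for
> 5\) **Generate** $\xi\leftarrow\mathcal N(0,I)$, **let** $R\leftarrow M^{c_0}(1+|\xi|+|\nabla U(x^0)|)$
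> 6\) **Generate** a uniformly shifted grid of cubes of side $1/M$
> 7\) **If** the ball of radius $e^{-p}R$ about $x^T$ lies in one cube, **let** $\mathcal C$ be that cube
> 8\) **Else** approximate $y^T$ until the cube $\mathcal C$ containing it is known
> 9\) **Generate** $Y$ from $\mu$ conditioned on $\mathcal C$

Use $\xi$ to form a draw from the Gaussian $e^{-U^G}$. Apply Lemma 3.1 to this draw with the second family, and let $y^0=\Psi(U)$. For $t\ge1$, apply Lemma 3.1 to $x^t$ with the first family, $U_0=U_{z^t}$ and fresh randomness. Call the resulting map $\Psi_t$, and set

$$\hat z^t=z^t+B(y^{t-1}-x^{t-1}),\qquad y^t=\Psi_t(U_{\hat z^t}).$$

**Theorem 3.1** *Assume (4) and (H1)–(H3), and suppose that line 3) is exact conditionally on everything before it. Then for every $x^0$ the output of **PERFECT** has distribution $\mu$. The expected time spent in line 8) is at most $N^{O(1)}e^{-p/2}(1+|\nabla U(x^0)|)$.*

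*Proof.* The point $y^0$ has law $\mu$. Given both processes up to time $t-1$, the vector $\hat z^t-By^{t-1}=z^t-Bx^{t-1}$ is $\mathcal N(0,B)$. Given this vector too, $x^t$ has law $\mu_{z^t}$, and so $y^t$ has law $\mu_{\hat z^t}$. Hence $(y^t)$ is a stationary copy of the chain, and $y^T\sim\mu$.

Let $A=H+2\alpha I$. By (4), $0\preceq B\preceq(1-1/\kappa)A$. So (6) gives

$$\|y^t-x^t\|_A\le\Big(1+\frac1{2\kappa}\Big)\Big(1-\frac1\kappa\Big)\|y^{t-1}-x^{t-1}\|_A\le\Big(1-\frac1{2\kappa}\Big)\|y^{t-1}-x^{t-1}\|_A.$$

By (6) and (H2), $y^0$ is within $M^{O(1)}(1+|\xi|)$ of the minimizer of $U^G$. By (H2), $x^0$ is within $M^{O(1)}(1+|\nabla U(x^0)|)$ of the same point. Therefore $|y^T-x^T|\le e^{-p}R$ always holds.

It follows that $\mathcal C$ is the cube containing $y^T$, whether it came from line 7) or line 8). The grid is independent of $y^T$, so line 9) returns a draw from $\mu$.

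Line 8) tries the accuracies $\eta=1,1/2,1/4,\dots$. By (6) and Lemma 3.2, accuracy $\eta$ costs $\eta^{-1/2}$ times a variable with second moment $N^{O(1)}$. It is tried only if $y^T$ is within $O(\min\{\eta,e^{-p}R\})$ of a face of the grid. Given everything except the grid, this event has probability at most $N^{O(1)}\min\{\eta,e^{-p}R\}$. Apply the Cauchy–Schwarz inequality and sum over $\eta$ to obtain the bound. □

On $\mathcal C$, the function $U$ is within $1/8$ of its tangent plane at the center. So line 9) can be done by rejection from a product of truncated exponentials, with $O(1)$ expected rounds.

## 4 Perfect simulation using a ladder of graphs

A *ladder* is a sequence $Q_0=L,Q_1,\dots,Q_J$ of Laplacians of connected weighted graphs on node sets $V_0\supseteq\dots\supseteq V_J$, where $|V_J|=1$ and $J=O(\ln N/\ln\ln N)$. For each $\ell<J$ it includes a weighted rooted forest on $V_\ell$, with Laplacian $F_\ell$ and root set $V_{\ell+1}$, such that

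$$2Q_\ell\preceq H_\ell:=F_\ell+Q_{\ell+1}\preceq\kappa_\ell Q_\ell.$$

The forests must have depth at most a constant $h$, and all weights must lie between $N^{-O(1)}$ and $N^{O(1)}$. Let $K$ bound the number of children of a node, and let $m_\ell$ bound the number of nodes and edges of $Q_\ell$ and $H_\ell$.

At level $\ell<J$, run **PERFECT** with $Q_\ell$ and $H_\ell$. To carry out line 3), define

$$(S_wg)(t)=-\ln\int e^{-\phi_t(u)}\,du,\qquad\phi_t(u)=g(u)+\tfrac12w(u-t)^2.$$

Let $X_t$ denote a variable with density proportional to $e^{-\phi_t}$. Let $w_c$ be the weight of the edge from $c$ to its parent. Working up from the leaves, set

$$g_v(u)=f_v(u)+\tfrac12\alpha u^2-z_vu+\sum_{c\text{ child of }v}W_c(u),\qquad W_c=S_{w_c}g_c.\tag{8}$$

Integrating the nonroots out of (5) leaves the model with Laplacian $Q_{\ell+1}$ and functions $(g_r)_{r\in V_{\ell+1}}$. So line 3) becomes the following.

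> **STEP** *Input:* $z^t$, $x^{t-1}$ *Output:* $x^t$
>
> 1\) **Generate** the root values of $x^t$ by **PERFECT** at level $\ell+1$, with input $(g_r)$ and the root values of $x^{t-1}$
> 2\) **For** each nonroot $c$ with parent $v$, from the top down, do
> 3\) &emsp;**Generate** $x_c^t$ with density proportional to $\exp(-g_c(u)-w_c(u-x_v^t)^2/2)$
> 4\) **End** for

Level $J$ is a single one dimensional draw. Section 5 verifies (H1)–(H3) and shows how to make one dimensional draws exactly. Theorem 3.1 and induction then show that every call is exact, conditionally on all that preceded it.

Ladders are built with the following lemma.

**Lemma 4.1** *Take any rooted forest of depth at most $h$ on the nodes of $Q$. Give the edge above $v$ the total $Q$-weight of the edges leaving the subtree of $v$, and let $F$ be the resulting Laplacian. Let $Q'$ be obtained from $Q$ by contracting each tree to its root. Then*

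$$Q\preceq(2h+1)(F+Q'),\qquad Q'\preceq(2h+1)(F+Q).$$

*Proof.* Route each edge of $Q$ through the forest, using its image in $Q'$ if its ends lie in different trees. The route has at most $2h+1$ edges. The forest edge above $v$ is used by exactly those edges that leave the subtree of $v$. Applying Cauchy–Schwarz on each route and summing gives the first inequality. Exchanging the roles of an edge and its image gives the second. □

Suppose that $F\preceq aQ$ and $Q'\preceq Q''\preceq a'Q'$, with $a,a'\ge1$. Then $H=2(2h+1)(F+Q'')$ is a valid rung of a ladder, with $\kappa=O(h^2aa')$.

**Lemma 4.2** *Fix $D\ge2$, and let $k$ be a fixed positive integer power of $p$. The lattice $\{1,\dots,q\}^D$ has a ladder, computable in time $O(N)$, with $h=2$, $K=O(k^{2D})$, and*

$$m_\ell=O(Nk^{-2D\ell}),\qquad\kappa_\ell=O(k^{2D-1}\ln k)\ \ (\ell<J-1),\qquad\kappa_{J-1}=O(k^{2D}\ln k).$$

*Proof.* Each $Q_\ell$ will be a lattice with a common edge weight $w$. Suppose its side is at least $2k^2$. Split the side into intervals of $k$ to $2k$ points, and group these into runs of $k$ to $2k$ intervals. Products of intervals are *small blocks*, and products of runs are *large blocks*. Join each node to the least corner of its small block, and join that corner to the least corner of its large block.

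For $D\ge2$, the effective resistance between two nodes of a block with unit weights is $O(\ln k)$. This is the standard estimate for a box with comparable sides, obtained from a flow of size $O(i^{1-D})$ at distance $i$ from its source. Hence $w(x_u-x_v)^2$ is at most $O(\ln k)$ times the energy inside any block containing $u$ and $v$.

A small block has $O(k^D)$ forest edges of weight $O(w)$. A large block has $O(k^D)$ further edges of weight $O(wk^{D-1})$. Thus $F\preceq O(k^{2D-1}\ln k)Q_\ell$.

The graph $Q'$ is a lattice whose side is smaller by a factor of at least $k^2$. Its weights are within a constant factor of each other, and $Q''$ is obtained by raising them all to the largest one. When the side falls below $2k^2$, use a single star, for which $F\preceq O(k^{2D}\ln k)Q_\ell$. The weights grow by a factor $O(k^{2D-2})$ per level, so they stay between 1 and $N^2$. □

General graphs need two published results, both with deterministic algorithms.

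* Give each edge length $1/w_e$. A connected graph of size $m$ has a spanning tree $\mathcal T$, computable in time $O(m\ln^2m)$, with $\sum_{uv\in E}w_{uv}\,\mathrm{dist}_{\mathcal T}(u,v)=O(m\ln^3m)$ [7, Theorem 3.4].
* Let $Q'$ have $n$ nodes, at most $m$ edges, and polynomially bounded integer weights. In time $m^{1+o(1)}$ one can find a Laplacian $Q''$ with $O(n\ln^2m)$ edges and $Q'\preceq Q''\preceq m^{o(1)}Q'$ [5, Corollary 6.4].

**Lemma 4.3** *Fix $0<\epsilon\le1/4$. Every connected graph has a ladder, computable in expected time $m^{1+o(1)}$, in which $h$ and $J$ are bounded in terms of $\epsilon$, and*

$$K,\ \kappa_\ell\le m^{\epsilon+o(1)},\qquad m_\ell\,\kappa_0\cdots\kappa_\ell\le m^{1+O(\epsilon)}.$$

*Proof.* Put $b=m^{\epsilon^2}$ and $k=m^\epsilon$. Take the tree $\mathcal T$ for $Q_\ell$, root it, and scale so that the shortest edge has length 1. Choose the constant $h$ so that $b^h$ exceeds the diameter of $\mathcal T$.

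For each $0<i<h$, take a randomly shifted grid of spacing $b^i$ on the line. Cut a tree edge at scale $i$ if a grid point separates the distances of its two ends from the root. The *$i$-clusters* are the components left by the cuts of all scales at least $i$. The 0-clusters are single nodes, and the only $h$-cluster is $\mathcal T$. An $i$-cluster has diameter at most $2b^i$. Nodes $u$ and $v$ lie in different $i$-clusters with probability at most $2\,\mathrm{dist}_{\mathcal T}(u,v)/b^i$.

For $1\le i\le h$, give each $(i-1)$-cluster $C$ the *price* $1+b^iw(\partial C)$, where $w(\partial C)$ is the weight of the edges of $Q_\ell$ leaving $C$. The expected total price is $O(hbm_\ell\ln^3m)$. Repeat the random choices until the total $S$ is at most twice this bound.

Call every 0-cluster *light*. Call a higher cluster light if its children are light and their prices sum to at most $k$. At most $hS/k$ clusters are not light. The children of a light cluster form one *group*. A 0-cluster represents itself, and a higher light cluster has the representative of its first child.

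In a cluster that is not light, order the light children by the first visits to their representatives on an Euler tour of the cluster. Split this list greedily into consecutive groups, each a singleton or of total price at most $k$.

In every group, attach the representatives of the other members to that of the first member. This gives a forest of depth at most $h$ with at most $hk$ children per node. It has one root if $\mathcal T$ is light, and $O(hS/k)$ roots otherwise. The edge that attaches a member $C$ gets weight $w(\partial C)$ in Lemma 4.1.

Consider a group with at least two members inside an $i$-cluster. By Cauchy–Schwarz along paths of $\mathcal T$, the energy of its forest edges is at most $\sum_C2b^iw(\partial C)\le2k$ times the energy of the subtree spanned by its representatives. An Euler tour traverses each edge twice, so an edge lies in at most two such subtrees for each $i$. Hence $F\preceq4hkQ_\ell$.

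Obtain $Q''$ by rescaling, rounding and sparsifying $Q'$. Any weight of $Q''$ below a sufficiently small inverse power of $N$ may be raised to that value at the cost of a factor of 2, since the graph is connected. Then $\kappa_\ell\le km^{o(1)}$. Unless only one node remains, the bound on the size shrinks by the factor $m^{2\epsilon^2-\epsilon}$. So $J\le1+2/\epsilon$, and the stated bounds follow. □

## 5 Evaluating the potentials

Call the functions $f_v$, $g_v$ and $W_c$ *potentials*. Those in (3) have *height* 0, and each sum or application of $S_w$ in (8) adds one to the largest height among its arguments. Potentials created at level $\ell$ have height $O(\ell+1)$.

Let $W=S_wg$, $s=w^{-1/2}$ and $\omega=\mathbb E[g''(X_t)/(g''(X_t)+w)]$. The Brascamp–Lieb inequality [3] states that $\mathrm{Var}\,G(X_t)\le\mathbb E[G'(X_t)^2/\phi_t''(X_t)]$. It gives

$$\mathrm{Var}\,X_t\le s^2,\qquad w\omega\le W''(t)=w-w^2\,\mathrm{Var}\,X_t\le w.\tag{9}$$

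Thus $M$ can be chosen so that every potential has second derivative in $[1/M,M]$. The $i$th derivative of $W$ for $i\ge3$ is $-w^i$ times a cumulant of $X_t$, and so is $O(w^{i/2})$ by (2). This proves (H1).

If $g$ is a known quadratic plus a function with derivative bounded by $a$, completing the square shows that the same is true of $W$. Each function in (3) occurs at most once in any potential. This proves (H2).

A deep potential summarizes many pixels, so it cannot be recomputed whenever it is needed. Instead, local polynomial approximations are stored. Their number is controlled by the coordinate

$$\lambda_f(u)=\int_0^u\sqrt{f''}.$$

Write $\lambda_f(I)$ for the increase of $\lambda_f$ over an interval $I$.

**Lemma 5.1** *For potentials as in (8), the following hold.*

*(a) $(\lambda_f(y)-\lambda_f(x))^2\le O(\ln M)\,[f(y)-f(x)-f'(x)(y-x)]$.*

*(b) $\lambda_{f_v}(I)^2+\sum_c\lambda_{W_c}(I)^2\le\lambda_{g_v}(I)^2$.*

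*(c) If $W=S_wg$, then $0\le\frac{d}{dt}\mathbb E\lambda_g(X_t)\le\lambda_W'(t)$.*

*Proof.* (a) The bracket equals $e=\int f''(u)|y-u|\,du$, integrated between $x$ and $y$. It is at least $|y-x|^2/(2M)$. The points within $|y-x|/M$ of $y$ therefore contribute at most $\sqrt{2e}$ to $\int\sqrt{f''}$. By Cauchy–Schwarz, the rest contribute at most $\sqrt{e\ln M}$.

(b) This is Minkowski's integral inequality together with $f_v''+\sum_cW_c''\le g_v''$.

(c) The derivative is $w\,\mathrm{Cov}(\lambda_g(X_t),X_t)$, which is nonnegative. Brascamp–Lieb gives $\mathrm{Var}\,\lambda_g(X_t)\le\omega$. By (9), the derivative is at most $\sqrt{w\omega}\le\sqrt{W''(t)}$. □

Let $f$ have height $j$. A *patch* of $f$ at $x$ is a radius $\rho\le M$ and a polynomial $P$ of degree at most $p$. On $|y|\le\rho$, the polynomial $P(y)$ and its first two derivatives must approximate $f(x+y)$ and its first two derivatives to within

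$$\eta_j=(Mp)^{O(j+1)}e^{-p/2}\le e^{-p/4}.$$

A *query* to $f$ at $x$ returns a patch. Each potential keeps its patches in a search tree. If $x$ is within half the radius of one of the two neighboring stored patches, that patch is returned, recentered and with half the radius. Otherwise a new patch is made and stored, as follows.

*Height zero.* Let $a$ be the distance from $x$ to the nearer of the two points where an exponential term in $\psi$ equals 1. Up to a quadratic, $f$ is analytic and bounded on a complex disc of radius $\Omega(a+N^{-12})$. Use its Taylor polynomial on half of that disc.

*Sums.* Query each summand at $x$, add the polynomials, and take the least radius.

*The function $W=S_wg$ at $t$.* Each $W$ has an *anchor*. For $W_c$ in **STEP**, the anchor is the value of node $c$ before the step. To *walk* means to query $g$ at the current point and move to the end of the returned patch, stopping inside the patch if the point sought is there. The potential $W$ remembers the interval it has walked from its anchor. It extends this interval as far as the minimizer of $\phi_t$, and then uses bisection to find $u$ with $\phi_t'(u)=O(\eta_{j-1})$.

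Take a patch $(\rho,P)$ of $g$ at $u$, write $P(y)=\sum_iP_iy^i$, and put $\tilde P(y)=\sum_{i\ge2}P_iy^i$. Halve $\rho$ until $\sum_{i\ge2}|P_i|\rho^i\le1$. There are two cases.

(A) Suppose $\rho\ge ps$. Put $\tilde g(y)=g(u+y)-P_0-P_1y$ and $y_0=t-u-P_1/w=O(M\eta_{j-1})$. Completing the square shows that $W(t+y)$ is a known affine function of $y$ minus

$$\ln\mathbb E\exp(-\tilde g(y+y_0+\xi)),\qquad\xi\sim\mathcal N(0,s^2).$$

Restrict the expectation to $|\xi|\le\rho/2$ and replace $\tilde g$ by $\tilde P$. For $|y|\le\rho/4$, this changes the expression and its first two derivatives by at most $M^{O(1)}\eta_{j-1}$. Indeed $0\le\tilde g''\le M$, and the discarded normal tail begins at $p/2$ or more standard deviations.

The new expectation is analytic for complex $|y|\le\rho/4$. Since $|\tilde P|\le1$ on the disc of radius $\rho$, it is bounded and its real part is bounded below by a positive constant. So the Taylor polynomial of its logarithm gives a patch of radius $\rho/8$.

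(B) Suppose $\rho<ps$. Use the identity

$$W(t+y)=W(t)+w(t-u)y+\tfrac12wy^2-\ln\mathbb Ee^{wy(X_t-u)}.$$

By (2), $\mathbb Ee^{|X_t-u|/s}=O(1)$. So the expectation above is within $1/2$ of 1 on a complex disc of radius $\Omega(s)$. Call $\{\phi_t\le\min\phi_t+2p\}$ the *window* of $t$. By (2) and Cauchy–Schwarz, the region outside the window contributes $O(e^{-p/2})$. Walk across the window, replace $g$ by its patches there, and take the Taylor polynomial of the result. This gives a patch of radius $\Omega(s)$.

In both cases the integrals involve polynomials of degree at most $p$ and exponentials of such polynomials of size $O(p)$, against Lebesgue or Gaussian measure. Truncated power series evaluate them in $p^{O(1)}$ operations per patch of $g$. All queries to $g$ lie in the smallest interval containing the anchor and the windows used so far, up to a negligible overshoot.

The same queries give an exact draw of $X_t$. Find $u_-<u<u_+$ with $\phi_t(u_\pm)-\phi_t(u)\in[1,2]$, and let $G(x)=|x-u|/(2|u_\pm-u|)$ on the corresponding side of $u$. Convexity gives $\phi_t(x)-\phi_t(u)\ge2G(x)-2$. Propose from the density proportional to $e^{-G}$, and accept with probability $\exp(G(x)-\phi_t(x)+\phi_t(u)-2)$. A round succeeds with probability $\Omega(1)$. Outside the window the acceptance probability is $O(e^{-p})$, so zero serves as its first approximation and no query is needed. With $w=0$ and anchor $x^0$, this also handles level $J$.

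**Lemma 5.2** *Suppose all queries to a potential $f$ of height $j$ lie in an interval $I$. Then the number of its stored patches, and the number of steps in a walk across $I$, are at most $p^{O(j+1)}(1+\lambda_f(I))$. Moreover, (H3) holds.*

*Proof.* Define $r_f(x)$ to be the $r$ for which $\lambda_f([x-r,x+r])=2^{-j-1}$. The function $r_f$ is 1-Lipschitz and lies between $2^{-j-2}M^{-1/2}$ and $M^{1/2}$. The claim is that every query returns a radius of at least $\theta_jr_f(x)$, where $\theta_j=p^{-O(j+1)}$.

Reusing a stored patch loses at most a factor of 4, by the Lipschitz property. At height zero the claim holds because $r_f(x)\le a+N^{-12}$. For a sum it holds because $r_f$ is at most the corresponding function of each summand.

Let $W=S_wg$ and $r=r_W(t)$. Both (A) and (B) return a radius $\Omega(s)$, so suppose that $r/s$ exceeds a large constant. The derivative of $\mathbb EX_t$ is $1-W''/w$, and $W''/w\le s\sqrt{W''}$ by (9). Also $\mathbb EX_t=u+O(s)$ by (2). Therefore $\mathbb EX_{t\pm r}=u\pm r+O(s)$.

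Couple these variables so that $X_{t-r}\le X_{t+r}$. By Chebyshev's inequality, they enclose $[u-r/2,u+r/2]$ with probability at least $1/2$. Lemma 5.1(c) then gives

$$\lambda_g([u-r/2,u+r/2])\le2\lambda_W([t-r,t+r])=2^{-j}.$$

So $r_g(u)\ge r/2$, and the patch of $g$ at $u$ has radius at least $\rho_1=\theta_{j-1}r/2$.

On $[-\rho_1,\rho_1]$ it follows that $\int\sqrt{|P''|}\le2$. By Markov's inequality for polynomials, $|P''|$ is at least half its maximum on an interval of length $\rho_1/(2p^2)$. So that maximum is $O(p^4/\rho_1^2)$. Each further derivative costs at most a factor $p^2/\rho_1$. Hence the halving ends with $\rho=\Omega(\rho_1/p^2)$. Both (A) and (B) return a radius $\Omega(\rho/p)$, which proves the claim.

Cut $I$ into at most $1+2^{j+1}\lambda_f(I)$ pieces of $\lambda_f$-length at most $2^{-j-1}$. In each piece, $r_f$ is at least the distance to the nearer end. So $\int dx/r_f=O(j+\ln M)=O(p)$ on each piece. Each gap between neighboring stored centers, and each full step of a walk, contributes $\Omega(\theta_j)$ to this integral. This gives the count.

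For (H3), repeat the construction with separate, empty search trees and with $p$ replaced by $p'=p+\lceil4\ln(1/\eta)\rceil$. At the first query to each $W$, place its anchor at the minimizer of the known quadratic part of $\phi_t$. By (H2), this is within $M^2$ of the true minimizer. That minimizer is 1-Lipschitz in $t$, and windows have length $O(\sqrt{Mp'})$. So every interval queried has length at most $N^{O(1)}p'$.

A potential is built from $O(NJ)$ others, so the cost is $N^{O(1)}(p')^{O(j+1)}$. Since $j=O(\ln N/\ln\ln N)$, the second factor is $N^{O(1)}$ if $\ln(1/\eta)\le p$, and is at most $\eta^{-1/10}$ otherwise. □

The evaluations given by (H3) are used only in line 8) of **PERFECT** and to refine lazy decisions. All other evaluations use the stored patches.

## 6 Running time bound

Let $T_\ell=\lceil2\kappa_\ell p\rceil$. There are exactly $\nu_\ell=T_0\cdots T_{\ell-1}$ calls at level $\ell$, since line 8) makes no recursive calls. Let $\mathcal K=O(N\ln N)$ bound the relative entropy of the initial point in Lemma 2.2. Put

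$$\Gamma=\max_{\ell<J}\,(\nu_{\ell+1}m_\ell+T_\ell\mathcal K).$$

For both ladders of Section 4, $\Gamma\le N^{O(1)}$.

The calls do not start in stationarity, so their queries might range widely. The first step is to show that all calls at one level share a single budget of entropy. For a given call, let $\mathcal G$ consist of the current auxiliary vectors $z$ of its ancestors. These determine its target $\mu$. Define

$$k_t=\mathbb E\,\mathrm{KL}(\mathcal L(x^t\,|\,\mathcal G)\,|\,\mu),\qquad k_t'=\mathbb E\,\mathrm{KL}(\mathcal L(x^{t-1}\,|\,\mathcal G,z^t)\,|\,\mu_{z^t}).$$

**Lemma 6.1** *In each call, $k_t\le k_0$ and $\sum_tk_t'\le k_0$. The sum of $k_0$ over the calls at any one level is at most $\mathcal K$.*

*Proof.* Work conditionally on $\mathcal G$, and measure relative entropy against the stationary laws. The pair $(x^{t-1},z^t)$ has relative entropy $k_{t-1}$. By the chain rule, this equals $k_t'$ plus the relative entropy of $z^t$. By data processing, the latter is at least $k_t$. Thus $k_t'\le k_{t-1}-k_t$.

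The recursive call in step $t$ starts from a marginal of $x^{t-1}$, and its target is the same marginal of $\mu_{z^t}$. So its own value of $k_0$ is at most $k_t'$. Induction on the level finishes the proof. □

For a potential $f$ created in a step, let $I_f$ be the smallest interval containing all queries to $f$ and the values of its argument before and after the step. For the potentials in (3), use the values before and after the whole call at level 0, and count them with level 0.

**Lemma 6.2** *At each level, $\mathbb E\sum_f\lambda_f(I_f)^2=O(p^4\Gamma)$, where the sum is over all potentials created at that level.*

*Proof.* It is enough to bound the parts of the intervals to the right of the starting values, as the left is symmetric. For a call and a node $v$, let $a_v$ be the $\lambda_{f_v}$-length from $x_v^0$ to the largest of $x_v^0$, $Y_v$ and the points at which $f_v$ is queried during the call. Let $\mathcal R_\ell^2$ be the expectation of $\sum_va_v^2$, summed over the calls at level $\ell$.

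Fix step $t$ of a call. Let $I_v$ be the part of $I_{g_v}$ to the right of $x_v^{t-1}$. For a child $c$ of $v$ and a configuration $x$, let $e_c(x)$ be the amount by which $g_c(u)+w_c(u-x_v)^2/2$ exceeds its minimum when $u=x_c$.

Consider $\phi_y$ and $X_y$ for the function $g_c$. By Lemma 5.1(a) and (2), the values of $\lambda_{g_c}$ on the window of $y$ are within $O(p)$ of $\mathbb E\lambda_{g_c}(X_y)$. Likewise $\lambda_{g_c}(x_c)$ is within $O(p)(1+\sqrt{e_c(x)})$ of $\mathbb E\lambda_{g_c}(X_{x_v})$. Every $y$ whose window is used is at most the right end of $I_v$. So Lemma 5.1(c) gives

$$\lambda_{g_c}(I_c)\le\lambda_{W_c}(I_v)+O(p)\Big(1+\sqrt{e_c(x^{t-1})}+\sqrt{e_c(x^t)}\Big).\tag{10}$$

Apply the first inequality in (2) to one node at a time, given its parent. This shows that $\exp(\frac12\sum_ce_c)$ has mean at most $2^{m_\ell}$ under $\mu_{z^t}$. Hence

$$\mathbb E\sum_c\big(e_c(x^{t-1})+e_c(x^t)\big)\le2k_t'+4m_\ell.$$

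Measure an array by the square root of its expected sum of squares over all calls, steps and nodes at level $\ell$. By Lemma 6.1, the last term of (10) has norm $O(p\sqrt\Gamma)$.

Start with the array $\lambda_{g_r}(I_r)$ on the roots, which has norm $\mathcal R_{\ell+1}$. Descend one generation at a time. By Lemma 5.1(b), replacing $\lambda_{g_v}(I_v)$ by the entries $\lambda_{f_v}(I_v)$ and $\lambda_{W_c}(I_v)$ does not increase the norm. By (10), replacing each $\lambda_{W_c}(I_v)$ by $\lambda_{g_c}(I_c)$ increases it by $O(p\sqrt\Gamma)$. So each of these $O(h)$ arrays has norm at most $\mathcal R_{\ell+1}+O(p\sqrt\Gamma)$. The last one is the array of all $\lambda_{f_v}(I_v)$.

Let $x^*$ minimize the energy $U$ of the call, write $x^{T+1}=Y$, and let $I_v^t$ be the interval $I_v$ of step $t$. Line 9) makes its queries within $1/M$ of $Y_v$. Therefore

$$a_v\le\Big(\sum_t\lambda_{f_v}(I_v^t)^2\Big)^{1/2}+2\max_{0\le t\le T+1}|\lambda_{f_v}(x_v^t)-\lambda_{f_v}(x_v^*)|+1.$$

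By Lemma 5.1(a),

$$\sum_v(\lambda_{f_v}(x_v^t)-\lambda_{f_v}(x_v^*))^2\le O(\ln M)(U(x^t)-U(x^*)).$$

By (2) and Lemma 6.1, the right side has mean $O(p)(k_0+m_\ell)$. Summing over $t$ and over the calls gives $O(p\Gamma)$. The triangle inequality now yields

$$\mathcal R_\ell\le\mathcal R_{\ell+1}+O(p\sqrt\Gamma).$$

At level $J$ the queries lie between $x^0$ and a single window, so the same estimates give $\mathcal R_J=O(p\sqrt\Gamma)$. Since $J\le p$, every $\mathcal R_\ell$ is $O(p^2\sqrt\Gamma)$. The same bound then holds for all the arrays above. □

**Lemma 6.3** *There is a constant $c$, depending only on $h$, such that the expected time to sample (3) is*

$$O\Big(K\sum_{\ell<J}p^{c(\ell+1)}\sqrt{\nu_{\ell+1}m_\ell\,\Gamma}\Big).\tag{11}$$

*Proof.* Let $Z_\ell=\nu_{\ell+1}m_\ell+\sum_f\lambda_f(I_f)$, with the sum over level $\ell$, and let $Z=\sum_\ell Z_\ell$. Level $\ell$ creates $O(\nu_{\ell+1}m_\ell)$ potentials. By Lemma 6.2 and Cauchy–Schwarz,

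$$\mathbb EZ_\ell=O\big(p^2\sqrt{\nu_{\ell+1}m_\ell\,\Gamma}\big),\qquad\mathbb EZ^2\le N^{O(1)}.$$

By Lemma 5.2, level $\ell$ makes at most $p^{O(\ell+1)}Z_\ell$ patches and steps that extend walks. A patch for a sum needs $O(K)$ queries. A window has $\lambda$-length $O(p)$, so a patch for $S_wg$ or a one dimensional draw needs $p^{O(\ell+1)}$ queries and a bisection.

All search trees and intervals have size at most $N^{O(1)}Z$. Searching and bisection therefore cost a further factor $O(p^2+\ln^2Z)$, which is $O(p^2+e^{-p}Z)$. The number of rounds of each rejection step has a geometric tail. So, by Cauchy–Schwarz and the bound on $\mathbb EZ^2$, the term $e^{-p}Z$ makes a negligible contribution.

Lines 2), 5), 6), 7) and 9) of **PERFECT** add $p^{O(1)}\nu_{\ell+1}m_\ell$ at level $\ell$, using Lemma 2.1. Lazy refinements have negligible total cost. Finally, (2) and Lemma 6.1 give $\mathbb E|\nabla U(x^0)|^2\le4M(\mathcal K+N)$ in every call. There are $N^{O(1)}$ calls, so by Theorem 3.1 the total cost of line 8) is negligible too. □

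**Theorem 6.1** *Let $\sigma,\gamma>0$ and $d\in[0,1]^N$ be arbitrary. In the model of computation of Section 2, an exact sample from (1) can be generated in the following expected time.*

*(a) On the lattice $\{1,\dots,q\}^D$ with $D\ge2$, the time is $O(N\ln^CN)$. Both $C$ and the implied constant depend only on $D$.*

*(b) On any graph and for any $\epsilon>0$, the time is $O(m^{1+\epsilon}\ln(2+1/\sigma))$. The implied constant depends only on $\epsilon$.*

*Proof.* Exactness was shown in Section 4. By Lemma 2.2, it remains to bound (11).

(a) Let $c$ be an integer for which Lemma 6.3 holds with $h=2$. Use Lemma 4.2 with $k=p^{2c+2}$. Then

$$\nu_{\ell+1}m_\ell\le Np^{O(1)}\big(O(p\ln k)/k\big)^\ell\le Np^{O(1)}(2p^c)^{-2\ell}$$

for large $N$. Thus $\Gamma\le Np^{O(1)}$ and $K\le p^{O(1)}$. The $\ell$th term of (11) is at most $2^{-\ell}Np^{O(1)}$, and summing proves (a).

(b) Use Lemma 4.3. Both $J$ and $c$ are constants, $\Gamma\le m^{1+O(\epsilon)}$, and $K\le m^{\epsilon+o(1)}$. So (11) is $O(m^{1+O(\epsilon)})$, with an absolute constant in the exponent. Rescaling $\epsilon$ completes the proof. □

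**Remark 6.1** *The factor $\ln(2+1/\sigma)$ in (b) comes only from solving for the unconstrained mean $\bar y$ in Lemma 2.2. In particular, when $\sigma\ge\exp(-m^{o(1)})$, the expected time on any graph is $O(m^{1+\epsilon})$ for every $\gamma$.*

## 7 Conclusions

On the pixel lattice, the autonormal posterior can be sampled perfectly in nearly linear expected time, however strong the prior and however weak the data. On a general graph the time is within any fixed power $m^\epsilon$ of linear, apart from one linear solve. The step that makes this possible is to separate the simulation of a chain from its coupling. The chain may be run by any fast exact method, while the coupling need only exist and be computable in polynomial time on the rare occasions when it is needed.

The powers of $\ln N$ have not been optimized, and no claim is made about practical speed or bit complexity. Whether a bound of $m\ln^{O(1)}m$ holds on every graph is left open.
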